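# STRONG CONVERGENCE AND CHATTERING OF AN EXACT PENALTY ALGORITHM FOR CONVEX CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We ask when the controls produced by the exact penalty algorithm of Mayne and Polak [1] have strong accumulation points. We first recall what is known.

The theorems of [1] are conditional: if the penalty parameter settles, any $L_\infty$ accumulation point satisfies necessary conditions of optimality. Earlier work [2–4] avoids the existence question by using relaxed controls. For nonconvex problems this is unavoidable, since an ordinary solution need not exist. It leaves open whether the algorithm itself can create chattering on a convex problem.

For convex problems with control constraints, weak convergence of gradient projection and proximal methods is standard. It becomes strong if the limit is bang-bang [5], and rates are available under growth conditions [6]. For a more general class of solutions, Pörner and Wachsmuth [7] report that they could not establish strong convergence of the proximal point method, and they obtain it for a different iteration.

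On a linear problem, the algorithm of [1] with exact search directions is a proximal point method. Güler [8], building on Baillon [9], showed that such methods can fail to converge in norm. Further examples come from Hundal's construction [10,11], which Bauschke and Tung have recently simplified and extended to accelerated methods [12,13]. These examples follow selected orbits and choose a convex set or function freely in an abstract Hilbert space. Whether the failure survives in structured problems is a separate question, raised for projection methods in [14]. In the setting of [1], the controls are uniformly bounded and the constraints observe them through a finite dimensional state.

We consider problems with linear dynamics, convex data and a Slater condition, and we assume that search directions are computed exactly. The controls then converge weakly to a solution. Strong convergence is governed by the *contact set*, the set of times at which every optimal trajectory has an active state constraint.

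(a) Outside the contact set, the whole sequence converges in $L_p$ for all $p<\infty$ (Theorem 1). No coercivity, uniqueness or bang-bang property is needed.

(b) For linear problems with one input, the same holds on boundary arcs of any order that satisfy the regularity conditions of Section 5 (Theorem 2).

(c) Every fat Cantor set is the contact set of a linear problem on which the algorithm chatters (Theorem 3). The problem has four states, one input, one state constraint, $C^\infty$ coefficients and a unique solution. No subsequence converges even in measure. This happens for an open dense set of initial controls, which contains every admissible control of bounded variation.

Thus confining the contact set to a given closed set guarantees strong convergence if and only if that set has measure zero. Moreover, the theorems of [1] cannot be supplemented by an existence statement in any $L_p$, even for smooth linear problems and generic initial controls.

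The slow rotation through successive coordinate planes in (c) is Hundal's idea. What is new, to our knowledge, is its realization by a finite dimensional control system with bounded controls, and the capture of all regular initial controls by that rotation.

## 2. THE PROBLEM

Let $T=[0,1]$, and let $G$ be the set of measurable controls with values in $\Omega\subset R^m$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$, and $|E|$ for the measure of a set $E$. Let $x^u$ solve

$$\dot x=A(t)x+B(t)u+F(t),\qquad x(0)=x_0\in R^n .$$

The problem is

$$P:\quad \min\{g_0(u)\mid g_1(u)=0,\ g_2(u)\le0,\ g_3(u)\le0,\ u\in G\},$$

where $g_i(u)=h_i(x^u(1))$ for $i=0,1,2$, and $g_3(u)(t)=h_3(x^u(t))$.

Let $f_i$, $i\in\mathcal I$, denote the scalar functionals $0$, $\pm g_1^j$, $g_2^j$ and $g_3^j(\cdot)(t)$. The compact index set $\mathcal I$ consists of finitely many points and copies of $T$. Put

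$$\gamma(u)=\max_{i\in\mathcal I}f_i(u),\qquad \Phi_c(u)=g_0(u)+c\gamma(u).$$

Let $\hat\Phi_c(v,u)$ be obtained from $\Phi_c(v)$ by linearizing $g_0$ and every $f_i$ at $u$. Define

$$D_c(u)=\Phi_c(u)-\min_{v\in G}\{\tfrac12\|v-u\|^2+\hat\Phi_c(v,u)\}\ \ge 0. \tag{1}$$

In the notation of [1], $\Phi_c=c\gamma_c$ and $D_c=-c\phi_c$. The minimum there is over relaxed controls. This makes no difference, because replacing a relaxed control by its mean preserves $\hat\Phi_c$ and lowers the quadratic term.

**Algorithm 1**

Data: $u_1\in G$, $c_0>0$, $\beta\in(0,1)$, and an increasing unbounded sequence $\mathcal C$. For $k=1,2,\dots$:

Step 1: If $\gamma(u_k)\le D_{c_{k-1}}(u_k)$, put $c_k=c_{k-1}$. Otherwise let $c_k$ be the first larger member of $\mathcal C$ that passes this test.

Step 2: Let $v_k$ be the minimizer in (1) for $u=u_k$, $c=c_k$. Put $s_k=v_k-u_k$ and $D_k=D_{c_k}(u_k)$.

Step 3: Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $\Phi_{c_k}(u_k+\lambda s_k)\le\Phi_{c_k}(u_k)-\lambda D_k/4$.

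Step 4: Put $u_{k+1}=u_k+\lambda_ks_k$. ∇

Approximate minimizers are also allowed in [1]. All our statements concern the exact minimizer, which is one of the permitted choices.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

We assume the following throughout.

**A1** The functions $A,B,F,h_0,\dots,h_3$ are $C^1$. The function $h_1$ is affine, and $h_0$ and the components of $h_2,h_3$ are convex.

**A2** $\Omega$ is nonempty, convex and compact.

**A3** For some $\varepsilon>0$ and every $r$ with $|r|_\infty\le\varepsilon$, there is a $v\in G$ such that $g_1(v)=r$ and all components of $g_2(v)$ and $g_3(v)(t)$ are at most $-\varepsilon$.

These imply the hypotheses of [1], including its constraint qualification, since convex functions dominate their linearizations. For the same reason $\hat\Phi_c(v,u)\le\Phi_c(v)$. The set $G$ is weakly compact, and $g_0$ and $\gamma$ are weakly continuous on it.

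We call $P$ *linear* if all the $h_i$ are affine. In that case $\hat\Phi_c(v,u)=\Phi_c(v)$, so $\lambda_k=1$ and $u_{k+1}=v_k$. The letter $C$ denotes constants that may change from line to line.

**Proposition 1**

The algorithm is well defined. The parameters $c_k$ are eventually constant and have an upper bound independent of $u_1$. Moreover $\sum\lambda_kD_k<\infty$ and $D_k\to0$.

*Proof.* We use Robinson's argument [15]. If $\gamma(u)>0$, take $v$ from A3 with $r=-\varepsilon g_1(u)/\gamma(u)$. Then

$$u'=\frac{\varepsilon u+\gamma(u)v}{\varepsilon+\gamma(u)}\ \text{ is feasible, and }\ \|u'-u\|\le C\gamma(u). \tag{2}$$

Inserting $u'$ in (1) gives $D_c(u)\ge(c-C)\gamma(u)$. Hence every sufficiently large $c$ passes the test at every $u\in G$, which proves the statements about $c_k$.

For fixed $c$, convexity of $\hat\Phi_c(\cdot,u_k)$ and uniform continuity of the $\nabla h_i$ on bounded sets give

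$$\Phi_c(u_k+\lambda s_k)\le\Phi_c(u_k)-\lambda D_k+o(\lambda),$$

uniformly in $k$. Thus Step 3 terminates (if $D_k=0$ then $s_k=0$), and $\lambda_k$ is bounded away from zero whenever $D_k$ is. Summing the decreases in Step 3 gives $\sum\lambda_kD_k<\infty$, and therefore $D_k\to0$. ∇

Until Section 6 we discard finitely many iterations, so that $c_k=c$, and we drop the subscript $c$. The optimality condition for (1) is

$$-s_k=n_k+\nabla g_0(u_k)+\int_{\mathcal I}\nabla f_i(u_k)\,\mu_k(di). \tag{3}$$

Here $n_k(t)$ is an outward normal to $\Omega$ at $v_k(t)$ for almost every $t$. The positive measure $\mu_k$ has mass $c$ and is carried by the indices whose linearized functionals are largest at $v_k$.

**Proposition 2**

The sequence $u_k$ converges weakly to an optimal control $\bar u$. For every optimal control $u^*$,

$$\sum_k\lambda_k\Big[\Phi(u_k)-\Phi(u^*)+\int|f_i(u^*)|\,\mu_k(di)+\langle n_k,v_k-u^*\rangle\Big]<\infty, \tag{4}$$

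and the three terms in the bracket are nonnegative.

*Proof.* Optimality of $v_k$ gives, for all $v\in G$,

$$\mathcal R_k(v):=\Phi(v)-\hat\Phi(v_k,u_k)+\langle s_k,v-v_k\rangle\ge0. \tag{5}$$

Taking $v=u_k$ shows that $\|s_k\|^2\le\Phi(u_k)-\hat\Phi(v_k,u_k)\le2D_k$. Since $D_k\to0$, (5) yields $\Phi(u_k)\to\min_G\Phi$. Also $\gamma(u_k)\le D_k\to0$. Hence all weak accumulation points are optimal, and every optimal control minimizes $\Phi$. Next,

$$\|u_{k+1}-u^*\|^2-\|u_k-u^*\|^2\le2\lambda_k\langle s_k,v_k-u^*\rangle\le2\lambda_k[\Phi(u^*)-\Phi(u_k)-\mathcal R_k(u^*)+2D_k].$$

So $\|u_k-u^*\|$ converges for every optimal $u^*$, and Opial's lemma [16] gives weak convergence. The same inequality shows that $\lambda_k[\Phi(u_k)-\Phi(u^*)+\mathcal R_k(u^*)]$ is summable.

Finally substitute (3) in (5). With hats denoting linearization at $u_k$,

$$\mathcal R_k(u^*)=g_0(u^*)-\hat g_0(u^*)-\int\hat f_i(u^*)\,\mu_k(di)+\langle n_k,v_k-u^*\rangle .$$

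Since $\hat g_0\le g_0$ and $\hat f_i(u^*)\le f_i(u^*)\le0$, (4) follows. ∇

## 4. CONVERGENCE OUTSIDE THE CONTACT SET

The contact set is the closed set

$$Z=\bigcap_{u^*\text{ optimal}}\{t\mid \max_jg_3^j(u^*)(t)=0\}.$$

It is empty if there are no state constraints. Since $\Omega$ is bounded, convergence in measure is equivalent to convergence in $L_p$ for any $1\le p<\infty$.

**Theorem 1**

Under A1–A3, $u_k\to\bar u$ in $L_p(T\setminus Z)$ for all $1\le p<\infty$.

*Proof.* The set $T\setminus Z$ is covered by countably many compact intervals, on each of which some optimal control has no active state constraint. Fix such an interval $I$. By (4), the masses that the measures $\lambda_k\mu_k$ give to times in $I$ are summable.

Let $\Psi$ be the transition matrix of $A$. The gradient of a function of $x^u(\tau)$ vanishes on $I$ if $\tau\le\min I$. If $\tau\ge\max I$, its restriction to $I$ lies in the finite dimensional space

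$$V=\{B(\cdot)^T\Psi(1,\cdot)^Tp\mid p\in R^n\}.$$

Hence (3) gives, on $I$,

$$u_k-u_{k+1}=\lambda_kn_k+a_k+b_k,\qquad a_k\in V,\quad\sum\|b_k\|_\infty<\infty. \tag{6}$$

Let $L(t)$ be the span of the vectors $d$ with $\bar u(t)\pm d\in\Omega$, and let $\Pi(t)$ be the orthogonal projector onto $L(t)$. Let $\delta(t)\in(0,1]$ be the largest number such that $\bar u(t)+d\in\Omega$ whenever $d\in L(t)$ and $|d|\le\delta(t)$. Both $\Pi$ and $\delta$ are measurable. Since $n_k(t)$ is normal at $v_k(t)$,

$$\delta(t)|\Pi(t)n_k(t)|\le n_k(t)\cdot(v_k(t)-\bar u(t)).$$

By (4) with $u^*=\bar u$, the series $\sum\lambda_k\Pi n_k$ converges in $L_1(I_\eta)$, where $I_\eta=\{t\in I\mid\delta(t)\ge\eta\}$ and $\eta>0$.

By (6), $\Pi u_k$ is therefore the sum of a convergent sequence in $L_1(I_\eta)$ and a sequence in a fixed finite dimensional space. The latter is bounded because $u_k$ is. So $\Pi u_k$ is relatively compact and converges to its weak limit. Letting $\eta\to0$,

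$$\Pi(u_k-\bar u)\to0\quad\text{in measure on }I. \tag{7}$$

Now take any subsequence that converges to a relaxed control $(\nu_t)$. The mean of $\nu_t$ is $\bar u(t)$. If $\nu_t(W)>0$ and $\omega$ is the conditional mean over $W$, then $\bar u(t)$ is a convex combination of $\omega$, with positive weight, and another point of $\Omega$. Hence $\omega-\bar u(t)\in L(t)$. Taking small balls $W$ shows that $\nu_t$ is carried by $\bar u(t)+L(t)$.

By (7), for almost every $t\in I$ it is also carried by $\bar u(t)+L(t)^\perp$. It is thus the point mass at $\bar u(t)$. Relaxed controls are sequentially compact, and relaxed convergence to an ordinary control is convergence in measure. The result follows. ∇

One cannot take $p=\infty$. For $\min\int(t-\frac12)u\,dt$ with $|u|\le1$ and $u_1=0$, the iterates are continuous and their limit has a jump.

## 5. CONVERGENCE ON REGULAR BOUNDARY ARCS

Let $P$ be linear with $m=1$. We call an open interval $I\subset(0,1)$ a *regular boundary arc* if the following hold for some state constraint $g_3^j$.

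**R1 (constant order)** $A$ and $B$ are $C^\infty$ on $I$. Put $a_0=-(\nabla h_3^j)^T$ and $a_{l+1}=\dot a_l+a_lA$. For some $q\ge1$, $a_lB=0$ on $I$ for $l<q-1$, and $b:=a_{q-1}B$ has no zero in $I$.

**R2 (other constraints inactive)** For some optimal $u^*$, the other state constraints are inactive on $I$, and $u^*$ is bounded away from the endpoints of $\Omega$ on $I$.

**R3 (strict complementarity)** There is a finite positive measure $\mu^*$ on $\mathcal I$ such that $g_0(u)+\int f_i(u)\,d\mu^*\ge g_0(u^*)$ for all $u\in G$. Its component for $g_3^j$ dominates a positive multiple of Lebesgue measure on $I$.

**Theorem 2**

If $P$ is linear, $m=1$, and $I$ is a regular boundary arc, then $u_k\to\bar u$ in $L_p(I)$ for all $1\le p<\infty$.

The proof compares each iterate with its translates in time. It is deferred to the Appendix.

## 6. A LINEAR PROBLEM WITH PRESCRIBED CONTACT SET

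By a *fat Cantor set* we mean a nonempty, compact, nowhere dense set $E\subset(0,1)$ such that $|E\cap I|>0$ for every open interval $I$ meeting $E$. Fix such a set.

We shall construct a chain of target controls that turns slowly from each oscillation on $E$ to a finer one. One state variable is used to suppress old oscillations, and two more measure the pair currently being exchanged. The fourth carries the cost, whose decrease brings the constraints into force one after another.

### Oscillations

Call the components of $T\setminus E$ *gaps*. The first gap is $I_0=[0,\min E)$ and the last is $(\max E,1]$. Removing a finite family $\Gamma$ of gaps that includes these two leaves finitely many closed intervals, the *cells* of $\Gamma$. Each cell meets $E$ in positive measure.

Choose such families $\Gamma_1\subset\Gamma_1'\subset\Gamma_2\subset\Gamma_2'\subset\cdots$, exhausting the gaps, as follows. The $N_j$ cells of $\Gamma_j$ have length at most $2^{-j}$. The family $\Gamma_j'$ splits each of them into a left cell $K'$ and a right cell $K''$ with

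$$\kappa=|K''\cap E|/|K'\cap E|\in[1/1.02,\,1.02].$$

This is possible because the union of the gaps is dense.

Let $b_j$ be a $C^\infty$ function with $|b_j|\le1.01$, equal to $\kappa^{1/2}$ on each $K'$ and to $-\kappa^{-1/2}$ on the corresponding $K''$. Put $r_j=b_j1_E$. Then:

- $r_j$ has integral zero on each cell of $\Gamma_j$, and $|r_j|\ge0.99$ on $E$;
- the $r_j$ are orthogonal, with $\|r_j\|^2=|E|$;
- $\int_0^tr_j$ is nonnegative and vanishes on the gaps in $\Gamma_j$.

Let $\Omega=[-1,1]$, and define

$$u^*=1_{T\setminus E}-\sum_{l\ge1}\frac{r_l}{50\,l^2}.$$

For $u\in G$ we always write $w=u-u^*$. Note that $|w|\le2$ and that $w\le0$ off $E$.

For $j\ge1$, the indices $2^j\le\nu<2^{j+1}$ form *round* $j$. For these put

$$p_\nu=\tfrac23(r_j\cos\theta_\nu+r_{j+1}\sin\theta_\nu),\qquad\theta_\nu=\tfrac\pi2(2^{-j}\nu-1).$$

All $p_\nu$ have the same norm $\rho=\frac23|E|^{1/2}$. On $E$ we have $|u^*|\le0.04$ and $|p_\nu|\le0.96$, so $u^*+p_\nu\in G$. The increments are

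$$q_\nu=p_{\nu+1}-p_\nu=a_\nu r_j+a_\nu'r_{j+1},\qquad a_\nu'>0,\quad(a_\nu^2+a_\nu'^2)^{1/2}\le1.05\cdot2^{-j}.$$

They satisfy

$$\langle q_\nu,p_\iota\rangle\ge-\tfrac34\,4^{-j}\quad\text{for all }\iota\ge\nu. \tag{8}$$

Indeed, for $\iota=\nu$ the product equals $-\|q_\nu\|^2/2$. For later indices in the same round it is nonnegative because the cosine decreases on $[0,\pi/2]$. For later rounds it equals $a_\nu'\langle r_{j+1},p_\iota\rangle\ge0$.

### Tests

The positive numbers $\omega_j,\eta_j,\varepsilon_j',\varepsilon_\nu$ are chosen below. Put

$$B_1=\sum_{l\text{ odd}}\omega_lb_l,\qquad B_2=\sum_{l\text{ even}}\omega_lb_l,\qquad \mathbf B=(1,B_1,B_2).$$

Let $B_{[l]}$ be whichever of $B_1,B_2$ contains $b_l$. For $\nu$ in round $j$ put

$$R_\nu(w,t)=\int_0^t\Big(\frac{a_\nu B_{[j]}}{\omega_j}+\frac{a_\nu'B_{[j+1]}}{\omega_{j+1}}\Big)w .$$

A *test* is an expression $\ell(w,t)=\int_0^t(\alpha\cdot\mathbf B)w-\eta$, together with a weight and a gap in which $t$ ranges. The tests of round $j$ are:

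(i) the *pins* $\int_0^tw-\eta_j$, one in each gap of $\Gamma_j\setminus\{I_0\}$, with weight $\varepsilon_j'$;

(ii) the *pins* $-\int_0^tw-\eta_j$, one in each gap of $\Gamma_j'\setminus\{I_0\}$, with weight $\varepsilon_j'$;

(iii) the *turning tests* $-\omega_{j+1}[R_\nu(w,t)+4^{-j}]$, one for each $\nu$ in the round, in the last gap, with weight $\varepsilon_\nu$.

Enumerate all tests as $\ell_i$, with weights $W_i$. For each $i$ choose a nondegenerate closed interval $J_i$ in the interior of its gap, disjoint from the earlier ones and within $1/i$ of $E$. Choose a point $\tau_i$ and a $C^\infty$ function $\varphi_i$ supported in $J_i$, with $0\le\varphi_i\le1=\varphi_i(\tau_i)$.

Choose nonnegative $C^\infty$ functions $\psi$ and $\zeta$ whose zero sets are the closed sets $E$ and $E\cup\{\tau_1,\tau_2,\dots\}$, respectively. Normalize so that $\int_{I_0}\psi=1$. The cost will be

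$$g_0(u)=\int_T\psi(1-u)=\int_T\psi|w|.$$

Since $\psi>0$ off $E$, the nondecreasing function

$$\Lambda_j(\delta)=8N_j\Big(\delta/\varepsilon_j'+\sup\Big\{\int_{T\setminus E}|w|\ \Big|\ u\in G,\ g_0(u)\le\delta\Big\}\Big)$$

tends to zero with $\delta$.

Put $\omega_1=1/2$. In round $j$ choose, in this order, positive numbers

$$\varepsilon_j',\ \delta_j,\ \omega_{j+1},\ \eta_j,\ \text{ and then }\varepsilon_\nu,\,y_\nu\text{ for each successive }\nu\text{ in the round}. \tag{9}$$

Each number is at most $100^{-j}$ times the one chosen before it. They are also small enough that

$$W_i\|\varphi_i\|_{C^i}\le2^{-i},\qquad\omega_{j+1}\|b_{j+1}\|_{C^j}\le2^{-j}, \tag{10}$$

$$\Lambda_j(\delta_j)\le2^{-j},\qquad8N_j\eta_j\le2^{-j}\omega_{j+1}, \tag{11}$$

$$jy_\nu\le4^{-j}\varepsilon_\nu\omega_{j+1},\qquad\Lambda_j(jy_\nu)\le2^{-j}\omega_{j+1}. \tag{12}$$

Each condition bounds a number from above in terms of earlier choices, so all can be met. Every test then has $|\alpha|\le1$, $|\alpha\cdot\mathbf B|\le1$, $0<\eta\le1$, and weight at most $1/100$.

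### The system

Let $x\in R^3$ and $y\in R$ start at zero and satisfy $\dot x=\mathbf Bu$, $\dot y=\psi(1-u)$. Define

$$\xi(t)=y(t)+\zeta(t)-\sum_iW_i\varphi_i(t)\ell_i(w,t). \tag{13}$$

At each time, at most one term of the sum is nonzero.

We have $\int_0^t\mathbf Bw=x(t)-x^*(t)$, where $x^*$ is the trajectory of $u^*$. By (10), $\mathbf B$ is $C^\infty$. On every gap $\dot x^*=\mathbf B$, so each derivative of $x^*$ is bounded uniformly over the gaps. Using (10) again, $\xi=y-H(t)\cdot x+S(t)$ with $H$ and $S$ of class $C^\infty$. Thus $(x,\xi)\in R^4$ solves the smooth linear system

$$\dot x=\mathbf Bu,\qquad\dot\xi=-\dot H\cdot x-(\psi+H\cdot\mathbf B)u+\psi+\dot S,$$

with initial state $(0,\zeta(0))$. Since $\xi(1)-\zeta(1)=g_0(u)$, our problem is

$$P_E:\quad\min\{\xi(1)-\zeta(1)\mid\xi(t)\ge0\text{ and }|u(t)|\le1\text{ on }T\}.$$

Put $e(u)=g_0(u)+\gamma(u)$. Evaluating (13) at $\tau_i$ and using $y(\tau_i)\le g_0(u)$ gives

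$$W_i\ell_i(w,\tau_i)\le e(u). \tag{14}$$

With $a_-=\max\{0,-a\}$, define the defect

$$d_j(w)=\int_{T\setminus E}|w|+\sum_{K\text{ cell of }\Gamma_j}\Big|\int_{K\cap E}w\Big|+\sum_{K\text{ cell of }\Gamma_j'}\Big(\int_Kr_jw\Big)_- .$$

**Proposition 3**

Let $u\in G$, let $\nu$ be in round $j$, and let $t$ be in the last gap. Then

$$d_j(w)\le2^{-j}\omega_{j+1}+\Lambda_j(e(u)), \tag{15}$$

$$|R_\nu(w,t)-\langle q_\nu,w\rangle|\le2^{-j}d_j(w)/\omega_{j+1}+\tfrac14\,4^{-j}. \tag{16}$$

*Proof.* Put $\vartheta=\eta_j+e(u)/\varepsilon_j'+\int_{T\setminus E}|w|$. For a gap $I$, let $X(I)$ be the integral of $w$ over the part of $E$ to its left, so that $X(I_0)=0$. By (14), $X(I)\le\vartheta$ for $I\in\Gamma_j$, and $X(I)\ge-\vartheta$ for $I\in\Gamma_j'$.

For a cell $K$ of $\Gamma_j$, with left and right parts $K'$ and $K''$, it follows that

$$\Big|\int_{K\cap E}w\Big|\le2\vartheta,\qquad\int_{K'\cap E}w\ge-2\vartheta,\qquad\int_{K''\cap E}w\le2\vartheta.$$

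Hence $d_j(w)\le8N_j\vartheta$, and (11) gives (15).

For $l<j$, $b_l$ is constant on the cells of $\Gamma_j$, so $|\int_0^tb_lw|\le1.01\,d_j(w)$. For $l=j,j+1$, this integral differs from $\langle r_l,w\rangle$ by at most $1.01\,d_j(w)$. For larger $l$ its modulus is at most $2.02$. The left side of (16) is therefore at most

$$\frac{1.05\cdot2^{-j}}{\omega_{j+1}}\Big(1.01\,d_j(w)\sum_l\omega_l+2.02\sum_{l\ge j+2}\omega_l\Big).$$

The two sums are at most $0.51$ and $2\cdot100^{-j-1}\omega_{j+1}$, respectively. This proves (16). ∇

**Proposition 4**

(a) $P_E$ satisfies A1–A3. Its only optimal control is $u^*$, its optimal cost is zero, and its contact set is $E$.

(b) Each target $\hat u_\nu=u^*+p_\nu-y_\nu1_{I_0}$ is feasible and has cost $y_\nu$.

*Proof.* (a) For $u=u^*-1_{I_0}$ we have $\xi\ge\zeta>0$ on $I_0$, and $\xi\ge0.99$ afterwards. This gives A3.

For $u=u^*$, we have $y=0$ and all tests are negative. So (13) vanishes on $E$ and is positive elsewhere. As $g_0\ge0=g_0(u^*)$, this control is optimal.

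Any optimal $u$ has $e(u)=0$, so $d_j(w)\to0$ by (15). Then $\int_0^tw=0$ on every gap. The union of the gaps is dense, so $w=0$.

(b) Let $\nu$ be in round $j$. On $I_0$ we have $\xi\ge0$, and afterwards $y(t)=y_\nu$. It suffices to bound each weighted test by $y_\nu$.

The primitive of $p_\nu$ is nonnegative and vanishes on the gaps in $\Gamma_j$. Hence the pins of rounds up to $j$ are negative at $p_\nu$. Also $d_l(p_\nu)=0$ for $l\le j$. By (8) and (16), the turning tests with index at most $\nu$ are therefore nonpositive at $p_\nu$.

Every other test has value at most $1$ at $p_\nu$ and, by the order (9), weight at most $y_\nu/100$. Finally, the term $-y_\nu1_{I_0}$ changes any weighted test by at most $y_\nu/100$. ∇

## 7. THE BEHAVIOUR OF THE ALGORITHM ON $P_E$

Fix $M\ge1$. We consider any sequence in $G$ with

$$u_{k+1}=\arg\min_{v\in G}\{\tfrac12\|v-u_k\|^2+\Phi^k(v)\},\qquad\Phi^k=\sigma_kg_0+c_k\gamma,\quad\sigma_k,c_k\in[1/M,M]. \tag{17}$$

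By Proposition 1, Algorithm 1 has this form, with $\sigma_k=1$ and $M$ independent of $u_1$. Constants in this section depend only on $M$ and $E$.

The optimality condition for (17) is

$$\langle u_{k+1}-u_k,u_{k+1}-v\rangle\le\Phi^k(v)-\Phi^k(u_{k+1})\quad\text{for all }v\in G. \tag{18}$$

For feasible $v$ it gives

$$\|u_{k+1}-v\|^2\le\|u_k-v\|^2+2Mg_0(v)-2e(u_{k+1})/M. \tag{19}$$

Taking $v=u^*$ shows that $\|u_k-u^*\|$ is nonincreasing and that

$$\sum_{k\ge2}e(u_k)\le2M. \tag{20}$$

By weak continuity of $e$ and Proposition 4(a), $u_k$ converges weakly to $u^*$.

We first show that the iterates keep up with the targets.

**Proposition 5**

Let $\nu$ be in a round $j\ge M^2$. For every $k$ there is a $k'>k$ with

$$\|u_{k'}-\hat u_{\nu+1}\|^2\le\|u_k-\hat u_\nu\|^2+C4^{-j}.$$

*Proof.* By (20) there is a first $k'>k$ with $e(u_{k'})\le jy_\nu$. Apply (19) with $v=\hat u_\nu$. Since $j\ge M^2$, only the last step can increase the distance to $\hat u_\nu$. Therefore

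$$\|u_{k'}-\hat u_\nu\|^2\le\|u_k-\hat u_\nu\|^2+2My_\nu.$$

Let $w=u_{k'}-u^*$, and let $\tau_i$ be the time of the turning test $\nu$. By (12) and (14), $R_\nu(w,\tau_i)\ge-2\cdot4^{-j}$. By (12) and (15), $d_j(w)\le2^{1-j}\omega_{j+1}$. Hence (16) gives $\langle q_\nu,w\rangle\ge-5\cdot4^{-j}$. Since $p_\nu$ and $p_{\nu+1}$ have equal norms,

$$\|w-p_{\nu+1}\|^2-\|w-p_\nu\|^2=-2\langle q_\nu,w\rangle\le10\cdot4^{-j}.$$

The terms supported on $I_0$ change these squared distances by $O(y_\nu)$, and $y_\nu\le4^{-j}$. ∇

Next we show that, from a regular initial control, some iterate comes closer than $\rho$ to a target. Let $Q_j$ be the following orthogonal projector. On $K\cap E$, for each cell $K$ of $\Gamma_j'$, $Q_ju$ is $u$ minus its mean over $K\cap E$. Off $E$, $Q_ju=0$.

**Proposition 6**

Put $\kappa_0=|E|/400$. If $j$ is sufficiently large, depending only on $M$ and $E$, and $\|Q_ju_1\|<j^{-3}$, then for some $k$ and some $\nu$ in round $j$,

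$$\|u_k-\hat u_\nu\|^2\le\rho^2-2\kappa_0j^{-2}.$$

*Proof.* For $u\in G$, the control $u-Q_ju$ belongs to $G$ and has the same function $y$. We compare the tests at these two controls, using $\|Q_ju\|\le1$.

- The pins of rounds up to $j$ agree, since they lie in gaps of $\Gamma_j'$.
- The turning tests of rounds before $j$ differ by at most $1.01\sum_{l>j}\omega_l$, since $\langle b_l,Q_ju\rangle=0$ for $l\le j$.
- All remaining tests differ by at most $1$ and have weight at most $\omega_{j+1}$.

Thus the two costs agree, and the values of $\gamma$ differ by at most $2\omega_{j+1}$. Taking $v=u_{k+1}-Q_ju_{k+1}$ in (18) yields

$$\|Q_ju_{k+1}\|^2\le\|Q_ju_k\|^2+4M\omega_{j+1}.$$

Let $k\ge2$ be the first index with $e(u_k)\le\delta_j$. By (20), $k-1\le3M/\delta_j$. As $\omega_{j+1}\le100^{-j}\delta_j$,

$$\|Q_ju_k\|^2\le j^{-6}+12M^2100^{-j}. \tag{21}$$

Let $w=u_k-u^*$. By (11) and (15), $d_j(w)\le2^{1-j}$. Decompose

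$$w=\bar w+f+Q_ju_k,\qquad\bar w=w-Q_jw,\qquad f=-Q_ju^*=\sum_{l>j}\frac{r_l}{50\,l^2}.$$

Choose $\nu$ in round $j$ with $\theta_\nu=\pi/8$. Since $\bar w$ is orthogonal to $r_l$ for $l>j$,

$$\|\bar w+f-p_\nu\|^2-\rho^2=\int\Big(\bar w^2-\tfrac43\cos\tfrac\pi8\ \bar wr_j\Big)+\|f\|^2-\frac{\frac43\sin\frac\pi8\,|E|}{50(j+1)^2}. \tag{22}$$

On $K\cap E$, for a cell $K$ of $\Gamma_j'$, both $\bar w$ and $r_j$ are constant. Moreover $|\bar w|\le1.04$ and $\frac43\cos\frac\pi8\,|r_j|>1.2$ there. The integrand is therefore nonpositive if $\bar wr_j\ge0$, and at most $3|\bar wr_j|$ otherwise. Off $E$ it is at most $2|w|$. So the integral in (22) is at most $3d_j(w)$.

Also $\|f\|^2=O(j^{-3})$ and $\frac43\sin\frac\pi8>\frac12$. Using (21) and $y_\nu\le4^{-j}$, we obtain

$$\|u_k-\hat u_\nu\|^2\le\rho^2-\frac{|E|}{100(j+1)^2}+Cj^{-3},$$

which proves the assertion. ∇

These two propositions give the main result.

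**Theorem 3**

Let $E$ be a fat Cantor set and $M\ge1$. There is a set $U\subset G$, open and dense in the $L_2$ topology of $G$, with the following properties.

(i) $U$ contains every control in $G$ that has bounded variation or is Hölder continuous.

(ii) Every sequence (17) for $P_E$ with $u_1\in U$ converges weakly to the unique optimal control, but has no subsequence that converges in measure.

In particular, such a set $U$ exists for Algorithm 1 with any choice of $c_0$, $\beta$ and $\mathcal C$.

*Proof.* For a large $j_0$, depending on $M$ and $E$, put

$$U=\bigcup_{j\ge j_0}\{u\in G\mid\|Q_ju\|<j^{-3}\}.$$

This set is open. The cells of $\Gamma_j'$ have length at most $2^{-j}$, so $\|Q_ju\|^2\le2^{1-j}\operatorname{Var}(u)$. If $u$ is Hölder continuous with exponent $a$, then $\|Q_ju\|=O(2^{-aj})$. This proves (i). Density follows because step functions are dense in $G$.

Let $u_1\in U$, and choose a corresponding $j\ge j_0$. Start from the iterate and target given by Proposition 6, and apply Proposition 5 repeatedly. Round $l$ has $2^l$ targets, so the total increase in squared distance is at most

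$$C\sum_{l\ge j}2^l4^{-l}\le\kappa_0j^{-2},$$

if $j_0$ is large. We obtain indices $k_\nu\to\infty$ with

$$\|u_{k_\nu}-\hat u_\nu\|^2\le\rho^2-\kappa_0j^{-2}.$$

But $\|\hat u_\nu-u^*\|\ge\rho$, and $\|u_k-u^*\|$ is nonincreasing. Hence, for every $k$,

$$\|u_k-u^*\|\ge\rho-(\rho^2-\kappa_0j^{-2})^{1/2}>0.$$

A subsequence converging in measure would converge in $L_2$, necessarily to the weak limit $u^*$. This is impossible. ∇

Consequently none of the relaxed accumulation points of these sequences is an ordinary control.

The theorem also covers gradient projection onto the feasible set, with step sizes in a compact subset of $(0,\infty)$. Indeed, by (2), the minimizer in (17) is feasible once $c_k$ exceeds a constant depending on the largest step size. It is then the projection of $u_k-\sigma_k\nabla g_0$.

**Corollary**

For a closed set $Z_0\subset T$, the following are equivalent.

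(a) $|Z_0|=0$.

(b) For every problem satisfying A1–A3 whose contact set lies in $Z_0$, every sequence generated by Algorithm 1 converges in $L_2$ to an optimal control.

(c) For every such problem that is linear, with $C^\infty$ coefficients, $n=4$ and $\Omega=[-1,1]$, the sequence generated from $u_1=0$ has a subsequence converging in measure.

*Proof.* Theorem 1 shows that (a) implies (b), and (b) implies (c). If $|Z_0|>0$, then $Z_0\cap(0,1)$ contains a compact nowhere dense set of positive measure. The support of Lebesgue measure restricted to that set is a fat Cantor set $E\subset Z_0$. By Theorem 3, $P_E$ violates (c). ∇

We do not know the least state dimension in which chattering occurs, or whether it can occur for a linear problem with analytic coefficients.

## APPENDIX

**Proof of Theorem 2**

The assertion is local, so we may assume that R1–R3 hold on a neighbourhood of $\bar I$. Write $[f]_l$ for the norm of $f$ in $W^{l,\infty}(I)$, and $\|f\|_1$ for its norm in $L_1(I)$.

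*1. Summable quantities.* Put $\Delta_k=\Phi(u_k)-\Phi(\bar u)$. Since $P$ is linear, $u_{k+1}=v_k$. By Proposition 2, $\Delta_k$ is nonincreasing and summable, so $\Delta_k=O(1/k)$. Furthermore

$$\gamma(u_k)\le D_k\le\Delta_k,\qquad\|s_k\|^2\le\Delta_k-\Delta_{k+1}.$$

Thus $\sum k\|s_k\|^2<\infty$, and the Cauchy–Schwarz inequality gives

$$\sum k^{-\theta}\|s_k\|<\infty\quad\text{for every }\theta>0. \tag{23}$$

Let $\epsilon_k$ be $\|n_k\|_1$ plus the mass that $\mu_k$ gives to the other state constraints on $\bar I$. By R2 and (4), $\sum\epsilon_k<\infty$.

Condition R3 gives, for all $u\in G$,

$$\|g_3^j(u)\|_1\le C[\Phi(u)-\Phi(\bar u)+\gamma(u)].$$

In particular $g_3^j(\bar u)=0$ on $I$. Put $z_k=x^{u_k}-x^{\bar u}$ and $\xi_k=-g_3^j(u_k)$. By R1, on $I$,

$$\xi_k^{(l)}=a_lz_k\quad(l<q),\qquad\xi_k^{(q)}=a_qz_k+b(u_k-\bar u).$$

The Gagliardo–Nirenberg inequality $[f]_{q-1}\le C\|f\|_1^\theta[f]_q^{1-\theta}$, with $\theta=1/(q+1)$, now gives

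$$\|\xi_k\|_1\le C\Delta_k,\qquad[\xi_k]_{q-1}\le Ck^{-\theta},\qquad[\xi_k]_q\le C. \tag{24}$$

*2. A local form of the optimality condition.* For $f\in W^{q,\infty}(I)$ put

$$\mathcal E_k(f)=\|f\|_1+\|s_k\|[f]_{q-1}+\epsilon_k[f]_q.$$

Let $\zeta\in W^{q,\infty}$ have compact support in $I$. Consider the control perturbation that vanishes outside $I$ and is given on $I$ by the feedback $(\zeta^{(q)}-a_qz)/b$, where $z$ is the resulting state perturbation. On $I$ we have $a_0z=\zeta$ and

$$\dot z=(A-Ba_q/b)z+(B/b)\zeta^{(q)}.$$

Integrating by parts once in the variation of constants formula gives $\|z\|_\infty\le C[\zeta]_{q-1}$. Integrating by parts $q$ times gives $|z(t)|\le C\|\zeta\|_1$ at $t=\sup I$, and hence at all later times.

Pair (3) with this perturbation. With $\mu_k^j$ denoting the component of $\mu_k$ for $g_3^j$,

$$-\int_Is_k\zeta^{(q)}/b=-\int_I\zeta\,d\mu_k^j+O(\mathcal E_k(\zeta)). \tag{25}$$

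Fix a nonnegative $\chi\in C_c^\infty(I)$, and put $\eta_k=\chi\xi_k/|b|$, extended by zero. For a smooth row vector $a$ with compact support in $I$,

$$\eta_k^{(q)}=\chi\operatorname{sgn}(b)(u_k-\bar u)+az_k. \tag{26}$$

Let $f\in W^{q,\infty}$ have compact support in $I$. One integration by parts bounds $\langle a(z_k-z_{k+1}),f^{(q)}\rangle$ by $C\|s_k\|[f]_{q-1}$ in modulus. Applying (25) to $\zeta=\chi|b|f$ therefore yields

$$\langle\eta_k^{(q)}-\eta_{k+1}^{(q)},f^{(q)}\rangle=-\int_I\chi|b|f\,d\mu_k^j+O(\mathcal E_k(f)). \tag{27}$$

*3. Translates.* For small $h$ take

$$f=2\eta_{k+1}-\eta_{k+1}(\cdot+h)-\eta_{k+1}(\cdot-h),\qquad H_k=\eta_k^{(q)}(\cdot+h)-\eta_k^{(q)}.$$

The left side of (27) is then

$$\langle H_k-H_{k+1},H_{k+1}\rangle\le\tfrac12(\|H_k\|^2-\|H_{k+1}\|^2).$$

On the support of $\mu_k^j$ we have $\xi_{k+1}=-\gamma(u_{k+1})\le0$, while $\xi_{k+1}\ge-\gamma(u_{k+1})$ everywhere. Hence $f\le C\Delta_{k+1}$ on that support. By (24) and (27),

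$$\|H_{k+1}\|^2\le\|H_k\|^2+C(\Delta_{k+1}+k^{-\theta}\|s_k\|+\epsilon_k),$$

with $C$ independent of $h$. The added terms are summable by Step 1, and each fixed $H_k$ tends to zero in $L_2$ as $h\to0$. Therefore $\sup_k\|H_k\|\to0$ as $h\to0$.

The functions $\eta_k^{(q)}$ are bounded and have a common compact support. By the Kolmogorov–Riesz criterion they are relatively compact in $L_2$. Since $z_k\to0$ uniformly and $u_k-\bar u\to0$ weakly, (26) shows that $\chi(u_k-\bar u)\to0$ in $L_2$. As $\chi$ was arbitrary, $u_k\to\bar u$ in measure on $I$. ∇
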